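# Deterministic Updating of the Truncated SVD with Relative Error in Update-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Representations learned from a truncated singular value decomposition (SVD) have to follow a data matrix that keeps changing. Projection methods can update the decomposition in time proportional to the number of changed entries. However, they update their own previous output, and the result can be arbitrarily far from optimal for the actual matrix.

We show that such speed is compatible with near-optimal accuracy, on every input and without randomness. We give a deterministic data structure that maintains a $(1+\varepsilon)$-optimal rank-$k$ approximation in the Frobenius norm under arbitrary changes of entries. Its worst-case time per changed entry is polynomial in $k$, $1/\varepsilon$, the logarithm of the dimensions and the number of bits of precision. It needs no spectral gap, incoherence or sparsity of the matrix. The main tool is a low-rank plus sparse summary that stays accurate after any $t$ further changes and can be recompressed in time linear in $t$. For integer matrices the structure also maintains the exact rank and a row and column basis whenever the rank is at most $k$.

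## 1 Introduction

Truncated SVDs supply the vectors that represent words, graph nodes, users and items in many learning systems. The underlying matrices gain rows and columns, and their entries are revised or deleted. A change usually touches few entries, so one would like its cost to depend on that number and not on the size of the matrix.

Deng et al. (2024) reached this *update-sparsity time* for the projection scheme of Zha and Simon (1999). Their data structure applies each change to the stored rank-$k$ matrix and truncates again. Its guarantee therefore concerns the stored matrix, and oversampling does not turn it into a guarantee about the data. Suppose that rank $\ell$ is stored. Start from $e_1e_1^\top$, insert $\ell$ further diagonal entries equal to $2$, and then delete them. The scheme ends with the zero matrix, although the data matrix has rank one.

The example shows the difficulty for any method. A few changes can make the optimal error collapse, and then information that looked negligible becomes essential. Random sketches cope with this if the changes do not depend on earlier outputs, an assumption that fails when a recommender influences the ratings it later receives. Deterministic sketches process whole rows, and so pay for a whole row when one entry changes.

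This paper gives an algorithm that has none of these restrictions.

**Contributions.**

1. We maintain a $(1+\varepsilon)$-optimal truncated SVD of the *actual* matrix, deterministically, in worst-case time polynomial in $k/\varepsilon$ and logarithmic factors per changed entry (Theorem 2). To our knowledge, no such bound was known for any constant approximation factor.
2. We introduce summaries that preserve the error of all bounded rank-$k$ matrices after any $t$ entry changes. We show how to recompress them without growth in rank (Theorem 1).
3. For integer matrices we prove the bound in bit operations, with purely relative error. This gives a deterministic algorithm for dynamic rank and basis whose time is polynomial in the rank bound and polylogarithmic in the dimensions (Theorem 3).

## 2 Background and Notations

The data matrix $A\in\mathbb R^{m\times n}$ is initially zero and receives *entry updates* $A_{ij}\leftarrow A_{ij}+x$. Here $m,n\ge2$ are upper bounds on the dimensions. Rows and columns that have not yet arrived are zero, so adding one is a sequence of entry updates. A known number $W\ge1$ bounds the Frobenius norm of $A$ after every entry update. We fix a rank $k\le\min(m,n)$, a relative accuracy $\varepsilon\in(0,1]$ and an absolute accuracy $\delta\in(0,1]$.

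Section 3 counts exact arithmetic operations and treats the SVD of a dense matrix as a primitive with its usual cost, as Deng et al. do. Section 4 counts bit operations.

**Notations.** We write $\|G\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|G\|_2$ for the spectral norm. The norm $\|G\|_{(s)}$ is the Euclidean norm of the $s$ entries of largest magnitude. A best rank-$k$ approximation of $G$ is $[G]_k$, and $\operatorname{tail}_k(G)=\|G-[G]_k\|$. For a set $R$ of positions, $G_R$ is $G$ with the entries outside $R$ set to zero. A *rectangle* is a set $I\times J$. Put
$$\Lambda=\Big\lceil\log_2\frac{mnW}{\varepsilon\delta}\Big\rceil,\qquad h=\lfloor\log_2m\rfloor+1,\qquad d=\lceil\log_2(mn)\rceil,\qquad \alpha=\frac{\varepsilon}{2d}.$$
The word $\mathrm{poly}$ stands for a quantity bounded by $(k\Lambda/\varepsilon)^{O(1)}$. We also use
$$\Gamma=2^{C_0\Lambda},\qquad \rho=2^{-C_0\Lambda},\qquad \xi=4\rho\sqrt{mn},\qquad \kappa_r=\big\lceil4r\big(2r\ln(1+\Gamma^2/\rho^2)+1\big)\big\rceil=O(r^2\Lambda).$$
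The absolute constant $C_0$ is fixed in Appendix A, so that $\Gamma$ exceeds every relevant norm and $\xi$ is negligible. Finally,
$$\mathcal C(r,s)=\{Y+Z:\ \operatorname{rank}Y\le r,\ \|Y\|\le\Gamma,\ \operatorname{nnz}(Z)\le s\}.$$

### 2.1 Related Work

**Projection methods.** Zha and Simon (1999) and Vecharynski and Saad (2014) enlarge the current singular subspaces and truncate. Following Brand (2006), Deng et al. (2024) avoid rewriting the singular vectors. They also store new vectors as a sparse vector plus a combination of old ones, and we use that representation.

**Sketching and sampling.** Linear sketches give relative error for update sequences fixed in advance (Clarkson and Woodruff, 2009; Boutsidis et al., 2016). In general such sketches can be broken by adaptive inputs (Hardt and Woodruff, 2013). Chepurko et al. (2022) tolerate adaptivity by sampling afresh for each answer, at a cost polynomial in ratios such as $\|A\|^2/\sigma_k(A)^2$. Frequent Directions is deterministic and handles row insertions (Ghashami et al., 2016). Woodruff and Zhou (2026) bound the total movement of the maintained subspace, with update times linear in a dimension.

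**Dynamic rank.** Van den Brand, Kumar and Zhang (2026) maintain the rank $r$ in $\widetilde O(r^{1.405})$ time per entry update and a basis in $\widetilde O(r^{1.528})$ time. Their algorithms are randomized and keep their random bits hidden from the adversary.

**Ideas used here.** Our summaries extend cost-preserving sketches with an offset (Feldman et al., 2013; Cohen et al., 2015) to sparse perturbations. Lemma 1 is a regularized, batched form of the outlier removal of Dunagan and Vempala (2004). Algorithm 1 uses the energy argument of Frieze and Kannan (1999).

Alternating augmentation with pruning follows CoSaMP (Needell and Tropp, 2009). Discarding a few rows and columns each time the error is halved follows Kelner et al. (2023). Randomized bicriteria fitting in the presence of outlying entries was studied by Bringmann et al. (2017). The rebuilding schedule is in the tradition of Bentley and Saxe (1980) and Overmars and van Leeuwen (1981).

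## 3 Methodology

The data structure has $d+1$ levels. Level $i$ holds a summary of a recent version of $A$ that withstands $3\cdot2^i$ further changes. It is rebuilt from level $i+1$ every $2^i$ updates. A rebuild must take time $2^i\cdot\mathrm{poly}$, lose only a factor $e^{\alpha}$, and return a matrix whose rank and sparsity do not depend on those of its input.

Section 3.1 develops tools for low-rank plus sparse matrices, and Section 3.2 uses them for the rebuild. Section 3.3 states the main result, which Section 3.4 compares with earlier bounds. Correctness is proved in Appendix A and running times in Appendix B.

### 3.1 Separating the Low-Rank and Sparse Parts

The two parts of a matrix in $\mathcal C(r,s)$ can be much larger than their sum (Tanner et al., 2019). This cannot happen if the low-rank part is spread over many rows and columns.

**Definition 1.** Let $a,b\ge1$ be integers. A *$(\mu;a,b)$-trimming* of a rectangle is obtained by deleting at most $\mu(a-1)$ rows and at most $\mu(b-1)$ columns. A matrix $Y$ is *$(a,b)$-spread* if, for all vectors $x,y$ and indices $i,j$,
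$$(Yx)_i^2\le\frac{\|Yx\|^2+\rho^2\|x\|^2}{a},\qquad (Y^\top y)_j^2\le\frac{\|Y^\top y\|^2+\rho^2\|y\|^2}{b}.$$

**Lemma 1 (Spreading).** Let $Y$ be supported on a rectangle $R$, with rank at most $r$ and $\|Y\|\le\Gamma$. There is a $(\kappa_r;a,b)$-trimming $R'$ of $R$ such that $Y_{R'}$ is $(a,b)$-spread. Moreover, every $(a,b)$-spread matrix $Y$ has the following properties.

1. $\max_{ij}|Y_{ij}|\le\|Y\|/\sqrt{ab}+2\rho$. Consequently $\|Y\|\le2\|Y_{\Omega^c}\|+\xi$ whenever $|\Omega|\le ab/4$.
2. If $Y'$ arises from $Y$ by zeroing at most $a/2$ rows and $b/2$ columns, then $\operatorname{tail}_k(Y)\le2\operatorname{tail}_k(Y')+\xi$.

Repeated trimming covers all but a few entries of the matrix.

**Lemma 2 (Covering).** Let $\mu\ge1$ and let $w\ge1$ be an integer. Suppose a procedure returns a $(\mu;a,b)$-trimming of $I\times[n]$ for any $I$ and any $a,b$ with $ab\ge w$. Using at most $h$ calls, all with $a,b\le w$, one can partition $[m]\times[n]$ into the returned rectangles and a set $\Omega$ of at most $2\mu^2wh$ positions.

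**Lemma 3 (No cancellation).** Let $G\in\mathcal C(r,s)$ with $s\ge1$, and let $w\ge4s$ be an integer. Then $G=Y'+Z'$, where $\operatorname{rank}Y'\le rh$, $\operatorname{nnz}(Z')\le3\kappa_r^2wh$, and
$$\|Y'\|\le2\|G\|+\xi,\qquad\|Z'\|\le3\|G\|+\xi,\qquad\max_{ij}|Y'_{ij}|\le\|Y'\|/\sqrt w+2\rho.$$

It follows that a matrix nearly orthogonal to all rank-one matrices and all sparse matrices is nearly orthogonal to all of $\mathcal C(r,s)$. A greedy procedure produces a residual of this kind.

> **Algorithm 1: Augment$(E,\sigma,r,s,\beta)$**
>
> 1. Let $\gamma$ be the largest power of two at most $\beta/(5\sqrt{rh})$. Set $r^*=4/\gamma^2$, $s^*=12\kappa_r^2sh$ and $H=0$.
> 2. With $D=E-H$, find three matrices of Frobenius norm at most one:
>    - $T_1$ of rank at most one, with $\langle D,T_1\rangle\ge\|D\|_2-\gamma\sigma/2$;
>    - $T_2$ with at most $s^*$ nonzeros and $\langle D,T_2\rangle\ge\|D\|_{(s^*)}-\gamma\sigma/2$;
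>    - $T_3=-H/(2\sigma)$.
> 3. If some $T_j$ has $\langle D,T_j\rangle\ge\gamma\sigma/2$, set $H\leftarrow H+(\gamma\sigma/2)T_j$ and go to step 2.
> 4. Return $H=H_L+H_S$. Here $H_L$ collects the $T_1$ steps and $H_S$ the $T_2$ steps. A $T_3$ step multiplies both by $1-\gamma/4$.

**Lemma 4 (Augmentation).** Let $\sigma\ge\max(\|E\|,\delta/h)$. Then $\operatorname{rank}H_L\le r^*$, $\|H_L\|\le2\sigma/\gamma$ and $\operatorname{nnz}(H_S)\le r^*s^*$. The residual $D=E-H$ satisfies
$$\langle D,H\rangle\ge-\beta\sigma^2,\qquad|\langle D,G\rangle|\le\beta\sigma(\|G\|+\xi)\quad\text{for all }G\in\mathcal C(r,s).$$

### 3.2 Compressing a Summary

**Definition 2 (Summary).** Fix an integer $t\ge1$. A *test pair* $(X,\Delta)$ has $\operatorname{rank}X\le k$, $\|X\|\le3W$ and $\operatorname{nnz}(\Delta)\le t$. A matrix $M$ and a number $c\ge0$ form a *$(t,\theta)$-summary* of $A$ if every test pair satisfies
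$$e^{-\theta}\le\frac{\|M+\Delta-X\|^2+c+\delta^2}{\|A+\Delta-X\|^2+\delta^2}\le e^{\theta}.$$

The error in Lemma 4 is proportional to $\sigma$. To compress a matrix $M$, we must therefore first fit it about as well as the best test pair does. Augmentation improves a fit but increases its rank and sparsity. The next procedure restores both by giving up a few rows and columns.

> **Algorithm 2: Prune$(Y,Z,R,a,b)$, with bounds $\operatorname{rank}Y\le r$ and $\operatorname{nnz}(Z)\le s$**
>
> 1. Set $g=\lceil2\kappa_{r+k}s/t\rceil$, $a^+=1+g(a-1)$ and $b^+=1+g(b-1)$.
> 2. Delete from $R$ the rows in which $Z$ has more than $s/a^+$ nonzeros, and the columns in which it has more than $s/b^+$.
> 3. By Lemma 1, trim further to a rectangle $R^\circ$ such that $Y_{R^\circ}$ is $(a^+,b^+)$-spread.
> 4. Return $R^\circ$, $L=[Y_{R^\circ}]_k$, and the matrix $S$ formed by the $2t$ entries of $Z_{R^\circ}$ of largest magnitude.

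In step 4 we also allow any matrix of rank at most $k$ that is supported on $R^\circ$ and within distance $\xi$ of $[Y_{R^\circ}]_k$.

**Lemma 5 (Pruning).** Let $Y,Z$ be supported on $R$, with $\|Y\|\le\Gamma/2$, $s\ge t$ and $ab\ge8s$. Then $R^\circ$ is a $((1+\kappa_r)g;a,b)$-trimming of $R$, and every test pair satisfies
$$\|(Y+Z)_{R^\circ}-L-S\|\le7\big(\|(Y+Z+\Delta-X)_R\|+\xi\big).$$

The algorithm does not know $X$. The proof spreads $Y-X$ by a second trimming, used only in the analysis. That trimming is so much smaller than the first that its effect on $Y$ and $Z$ can be bounded.

> **Algorithm 3: Fit$(M,I,a,b)$**
>
> 1. Set $R=I\times[n]$, $L=S=0$ and $\sigma=2W$.
> 2. While $\sigma>\delta/h$:
>    - $H\leftarrow\text{Augment}(M_R-L-S,\ \sigma,\ 2k,\ 3t,\ 10^{-4})$.
>    - $(R^\circ,L^\circ,S^\circ)\leftarrow\text{Prune}(L+(H_L)_R,\ S+(H_S)_R,\ R,\ a,\ b)$, with bounds $r_0=k+r^*$ and $s_0=2t+r^*s^*$.
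>    - If $\|M_{R^\circ}-L^\circ-S^\circ\|>\sigma/2$, leave the loop. Otherwise set $(R,L,S,\sigma)\leftarrow(R^\circ,L^\circ,S^\circ,\sigma/2)$.
> 3. Return $(R,L,S)$.

**Lemma 6 (Fitting).** Let $\|M\|\le2W$ and $ab\ge8s_0$. Then $R$ is a $(\mu_0;a,b)$-trimming of $I\times[n]$, where $\mu_0=\mathrm{poly}$ does not depend on $M$ or $t$. The matrices $L,S$ are supported on $R$, with $\operatorname{rank}L\le k$ and $\operatorname{nnz}(S)\le2t$. Every test pair satisfies
$$\|M_R-L-S\|\le100\big(\|(M+\Delta-X)_R\|+\delta/h\big).$$

> **Algorithm 4: Compress$(M,t)$**
>
> 1. Apply Lemma 2 to Fit, with $\mu=\mu_0$ and $w=8s_0$. This gives triples $(R_j,L_j,S_j)$ and a set $\Omega$.
> 2. Set $M_1=\sum_j(L_j+S_j)+M_\Omega$, $E=M-M_1$ and $s_1=2th+2\mu_0^2wh$.
> 3. Let $\sigma$ be the least power of two that is at least $\max(\|E\|,\delta)$.
> 4. $H\leftarrow\text{Augment}(E,\ \sigma,\ k(h+1),\ s_1+t,\ 10^{-6}\alpha)$.
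> 5. Return $M'=M_1+H$ and $c=\max(0,\|E\|^2-\|H\|^2)$.

A matrix is in *stored form* if it is given as $UV^\top+S$ with $\|UV^\top\|\le\Gamma/2$. Here $S$ is a list of nonzeros, and $U,V$ are held in the trees of Appendix B. The *width* is the number of columns of $U$ and $V$.

**Theorem 1 (Compression).** There are $\bar r,\bar s=\mathrm{poly}$, independent of $M$ and $t$, with the following property. If $\|M\|\le2W$, then Compress returns a $(t,\alpha)$-summary $(M',c)$ of $M$, where $M'$ is a matrix of rank at most $\bar r$ plus a matrix with at most $\bar st$ nonzeros. If $M$ is in stored form with width $\mathrm{poly}$ and $\operatorname{nnz}(S)\le t\cdot\mathrm{poly}$, then the call takes time $t\cdot\mathrm{poly}$ and returns $M'$ in stored form with width at most $\bar r$.

### 3.3 Main Result

From now on, Section 3.2 is used with $k+1$ in place of $k$. Let $A^\tau$ be the matrix after $\tau$ entry updates, with $A^\tau=0$ for $\tau\le0$. Put $t_i=3\cdot2^i$.

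> **Algorithm 5: The summary $\mathcal S(i,\tau)$, for $0\le i\le d$ and $\tau$ a multiple of $2^i$**
>
> 1. If $\tau\le0$ or $i=d$, then $\mathcal S(i,\tau)=(A^\tau,0)$, stored as a list of nonzeros.
> 2. Otherwise let $\tau'$ be the multiple of $2^{i+1}$ in $\{\tau-2\cdot2^i,\ \tau-3\cdot2^i\}$, and let $(M,c)=\mathcal S(i+1,\tau')$.
> 3. Compute $(M',c')=\text{Compress}(M+A^\tau-A^{\tau'},\,t_i)$ and set $\mathcal S(i,\tau)=(M',c+c')$.

The work for $\mathcal S(i,\tau)$ is divided evenly among updates $\tau,\dots,\tau+2^i-1$. After update $\tau$, the output is the rank-$k$ truncated SVD of the matrix in $\mathcal S(0,\tau)$.

**Theorem 2 (Main result).** A deterministic data structure maintains an SVD $\widehat A=\widehat U\widehat\Sigma\widehat V^\top$ of rank at most $k$, with these worst-case costs.

- **Update an entry:** $\mathrm{poly}$ time.
- **Add or delete rows or columns $E$, or add a matrix $E$:** $\operatorname{nnz}(E)\cdot\mathrm{poly}$ time.
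- **Query:** $\widehat\Sigma$ and any row of $\widehat U$ or $\widehat V$ in $\mathrm{poly}$ time.

Let $A$ be the current matrix and $\nu=(\operatorname{tail}_k(A)^2+\delta^2)^{1/2}$. After every update of every sequence, of any length:

1. $\|A-\widehat A\|\le(1+\varepsilon)\nu$.
2. $\widehat A=[M]_k$ for a matrix $M$ with $\|A-M\|_2\le\varepsilon\nu$. In particular, each reported singular value is within $\varepsilon\nu$ of the true one, and $\|A-\widehat A\|_2\le\sigma_{k+1}(A)+2\varepsilon\nu$.
3. The structure reports a number $\widehat\nu$ with $|\widehat\nu-\nu|\le\varepsilon\nu$.

Since the algorithm is deterministic, the updates may depend on its entire state.

### 3.4 Time Complexity Compared with Previous Methods

Table 1 gives the cost of one entry update, except where noted.

**Table 1: Update times and guarantees for the actual matrix**

| Method | Time | Error ratio | Randomness |
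|---|---|---|---|
| Zha and Simon (1999) | $O((m+n)k^2)$ | unbounded | none |
| Deng et al. (2024) | $O(k^3)$ | unbounded | none |
| Frequent Directions | $O(nk/\varepsilon)$ amortized per row, insertions only | $1+\varepsilon$ | none |
| Sparse linear sketches | $\mathrm{poly}$ | $1+\varepsilon$ | oblivious updates only |
| Chepurko et al. (2022) | $O(\log mn)$, plus a condition-dependent cost per answer | $1+\varepsilon$ | fresh samples |
| **Theorem 2** | $\mathrm{poly}$, worst case | $1+\varepsilon$ | none |

The additive term $\delta$ affects the time only through $\log(1/\delta)$.

## 4 Exact Guarantees for Integer Matrices

For integer data, and hence for fixed-point data, both the additive term and the exact arithmetic can be removed.

**Theorem 3.** Suppose all updates are integers. A deterministic random-access algorithm maintains the following, using $(k\varepsilon^{-1}\log(mnW))^{O(1)}$ bit operations per entry update in the worst case.

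1. The number $\min(\operatorname{rank}A,\,k+1)$.
2. When $\operatorname{rank}A\le k$, sets $I,J$ of size $\operatorname{rank}A$ such that the submatrix $A[I,J]$ is nonsingular.
3. Rational matrices $F,G$ with at most $k$ columns and $\|A-FG^\top\|\le(1+\varepsilon)\operatorname{tail}_k(A)$. Any row of $F$ or $G$ can be read within the same bound.

The proof is in Appendix C.

**Factored updates.** Deng et al. process an update $xy^\top$ in time proportional to $\operatorname{nnz}(x)+\operatorname{nnz}(y)$, whereas we pay for each changed entry. Achieving their cost in Theorem 3 would derandomize the verification of matrix products. To test whether $PQ=Z$ for $n\times n$ matrices with polynomially bounded integer entries, add the $n$ outer products that form $PQ$, subtract $Z$ entry by entry, and ask whether the rank is zero. This would take $\widetilde O(n^2)$ bit operations. We know of no deterministic algorithm with that bound; see Künnemann (2018).

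## 5 Conclusion

A near-optimal truncated SVD of an arbitrary changing matrix can be maintained deterministically in update-sparsity time, up to factors polynomial in $k/\varepsilon$ and logarithms. The result is theoretical. The polynomial has large degree, and we report no experiments. The spectral guarantee is measured against the Frobenius tail, so it is weak when the spectrum is flat. Practical exponents and a purely relative spectral bound remain open.

## A Omitted Proofs

**Proof of Lemma 1.** Let $y_i^\top$ be the rows of the current matrix. Put $K=Y^\top Y+\rho^2I$, and call $p_i=y_i^\top K^{-1}y_i$ the *score* of row $i$. The scores are at most one and sum to at most $r$. By Cauchy–Schwarz, $(y_i^\top x)^2\le p_i\,x^\top Kx$. So the row condition holds once all scores are at most $1/a$.

While some score exceeds $1/a$, delete all rows with score above $1/(2a)$ and recompute the scores. If $a=1$, nothing is deleted. Otherwise a round deletes at most $2ar\le4r(a-1)$ rows.

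Consider a round, and let $P=K^{-1/2}(\sum y_iy_i^\top)K^{-1/2}$, with the sum over the deleted rows. The new value of $K$ is $K^{1/2}(I-P)K^{1/2}$.

- If $\operatorname{tr}P\le1/2$, the remaining scores at most double, so this is the last round.
- Otherwise $\det K$ is multiplied by $\det(I-P)\le e^{-1/2}$.

Since $1\le\det(K/\rho^2)\le(1+\Gamma^2/\rho^2)^r$, there are at most $2r\ln(1+\Gamma^2/\rho^2)+1$ rounds. Now treat the columns in the same way. Zeroing columns preserves the row condition, because it amounts to zeroing coordinates of $x$. This proves the first assertion.

For property 1, the column condition gives $\|Ye_j\|^2\le(\|Y\|^2+\rho^2)/b$. The row condition with $x=e_j$ then gives $Y_{ij}^2\le\|Y\|^2/(ab)+2\rho^2$. If $|\Omega|\le ab/4$, it follows that $\|Y_\Omega\|\le\|Y\|/2+\xi/2$. Now use $\|Y\|\le\|Y_\Omega\|+\|Y_{\Omega^c}\|$.

For property 2, let $Y_1$ be the matrix after the rows are zeroed. Summing the row condition over those rows gives $Y^\top Y\preceq2Y_1^\top Y_1+\rho^2I$. The matrix $Y_1$ still satisfies the column condition, so $Y_1Y_1^\top\preceq2Y'Y'^\top+\rho^2I$. Hence $\sigma_i(Y)^2\le4\sigma_i(Y')^2+3\rho^2$. Sum over $i>k$. ∎

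**Proof of Lemma 2.** Start with $I=[m]$. While $p=|I|>0$, call the procedure with
$$a=\min\{w,\ 1+\lfloor p/(2\mu)\rfloor\},\qquad b=\lceil w/a\rceil.$$
If it returns $I'\times J'$, add $I'\times([n]\setminus J')$ to $\Omega$ and continue with $I\setminus I'$. This set has at most $\mu(a-1)\le p/2$ elements, so there are at most $h$ calls.

If $b=1$, nothing is added to $\Omega$. Otherwise $a<w$, which implies $a>p/(2\mu)$. The number of positions added is then at most $p\mu(b-1)<p\mu w/a<2\mu^2w$. ∎

**Proof of Lemma 3.** Write $G=Y+Z$ as in the definition of $\mathcal C(r,s)$. Apply Lemma 2 to the procedure that spreads $Y_{I\times[n]}$. Let $Y'$ be the restriction of $Y$ to the union of the returned rectangles, and let $Z'=G-Y'=Z+Y_\Omega$. The bounds on rank and sparsity follow.

Lemma 1(1), applied on each rectangle, gives the bound on the entries of $Y'$. Since $w\ge4s$, the part of $Y'$ on the support of $Z$ has norm at most $\|Y'\|/2+\xi/2$. Every other entry of $Y'$ is zero or equals the corresponding entry of $G$. Thus $\|Y'\|\le2\|G\|+\xi$, and the triangle inequality bounds $\|Z'\|$. ∎

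**Proof of Lemma 4.** A step decreases $\|D\|^2$ by at least $\gamma\sigma\langle D,T_j\rangle-\gamma^2\sigma^2/4\ge\gamma^2\sigma^2/4$. Therefore $\|D\|\le\sigma$ and $\|H\|\le2\sigma$ throughout, and in particular $\|T_3\|\le1$. There are at most $r^*$ steps, which gives the bounds on $H_L$ and $H_S$.

At termination,
$$\|D\|_2\le\gamma\sigma,\qquad\|D\|_{(s^*)}\le\gamma\sigma,\qquad\langle D,H\rangle\ge-\gamma\sigma^2.$$
Split $G\in\mathcal C(r,s)$ by Lemma 3 with $w=4s$. Then
$$|\langle D,G\rangle|\le\sqrt{rh}\,\|D\|_2\|Y'\|+\|D\|_{(s^*)}\|Z'\|\le\gamma\sigma\sqrt{rh}\,(5\|G\|+2\xi)\le\beta\sigma(\|G\|+\xi).\qquad∎$$

**Proof of Lemma 5.** Step 2 deletes at most $a^+-1$ rows, and step 3 deletes at most $\kappa_r(a^+-1)$. The same holds for columns, which proves the trimming bound.

Fix a test pair and put $N=(Y+Z+\Delta-X)_R$ and $\eta=\|N\|$. By Lemma 1 there is a $(\kappa_{r+k};a,b)$-trimming $R'$ of $R^\circ$ such that $(Y-X)_{R'}$ is $(a,b)$-spread. By the choice of $g$, this trimming deletes at most
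$$\frac t{2s}\,a^+\ \text{rows}\qquad\text{and}\qquad\frac t{2s}\,b^+\ \text{columns}.\tag{1}$$
On $R'$, the matrices $Y-X$ and $N$ differ in at most $s+t\le ab/4$ positions. Lemma 1(1) and the triangle inequality give
$$\|(Y-X)_{R'}\|\le2\eta+\xi,\qquad\|(Z+\Delta)_{R'}\|\le3\eta+\xi.\tag{2}$$

*The low-rank part.* Since $X_{R'}$ has rank at most $k$, (2) gives $\operatorname{tail}_k(Y_{R'})\le2\eta+\xi$. The matrix $Y_{R^\circ}$ is $(a^+,b^+)$-spread and $t\le s$. So (1) and Lemma 1(2) give $\operatorname{tail}_k(Y_{R^\circ})\le4\eta+3\xi$. Hence $\|Y_{R^\circ}-L\|\le4\eta+4\xi$.

*The sparse part.* By step 2 and (1), $Z$ has at most $t$ nonzeros in $R^\circ\setminus R'$. Thus $Z_{R^\circ\setminus R'}-\Delta_{R'}$ has at most $2t$ nonzeros. By (2) it is within $3\eta+\xi$ of $Z_{R^\circ}$. Since $S$ is a best approximation with $2t$ nonzeros, $\|Z_{R^\circ}-S\|\le3\eta+\xi$.

Adding the two bounds proves the lemma. ∎

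**Proof of Lemma 6.** The loop maintains $\|M_R-L-S\|\le\sigma$ and runs $O(\Lambda)$ times. Both $r_0$ and $s_0/t$ are $\mathrm{poly}$ and independent of $M$ and $t$. The trimming bound therefore follows from Lemma 5.

If the loop ends with $\sigma\le\delta/h$, the error bound is immediate. Otherwise fix a test pair, and put $N=(M+\Delta-X)_R$ for the current rectangle. Since $\xi\le\delta/h$, it suffices to show that an iteration is accepted whenever
$$\|N\|+\xi\le\sigma/100.$$
Assume this inequality. The input to Augment is $E=N+G_0$, where
$$G_0=(X_R-L)-(\Delta_R+S)\in\mathcal C(2k,3t),\qquad\|G_0\|+\xi\le1.01\sigma.$$
For $D=E-H$, Lemma 4 gives
$$\|D\|^2=\langle D,N\rangle+\langle D,G_0\rangle-\langle D,H\rangle\le\frac{\sigma\|D\|}{100}+2.01\cdot10^{-4}\sigma^2.$$
Hence $\|D\|\le0.03\sigma$. The two matrices passed to Prune sum to $M_R-D_R$. By Lemma 5,
$$\|M_{R^\circ}-L^\circ-S^\circ\|\le\|D\|+7(\|N\|+\|D\|+\xi)\le0.31\sigma.$$
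So the iteration is accepted. ∎

**Proof of Theorem 1.** The matrix $M_1$ has rank part at most $kh$ and at most $s_1$ sparse entries. The ratio $s_1/t$ is $\mathrm{poly}$ and independent of $M$ and $t$. Lemma 4 then gives $\bar r$ and $\bar s$. The running time is proved in Appendix B.

Fix a test pair, and put $N=M+\Delta-X$ and $\eta^2=\|N\|^2+\delta^2$. The rectangles $R_j$ are disjoint, and $E$ vanishes on $\Omega$. Lemma 6 gives $\|E\|\le100(\|N\|+\delta)$, and therefore
$$\sigma\le300\eta.\tag{3}$$
Let $G_0=N-E=M_1+\Delta-X$. This matrix lies in $\mathcal C(k(h+1),s_1+t)$ and satisfies $\|G_0\|+\xi\le302\eta$. With $D=E-H=M-M'$,
$$\|N\|^2-\|N-D\|^2=2\langle G_0,D\rangle+c_0,\qquad c_0=2\langle E,D\rangle-\|D\|^2=\|E\|^2-\|H\|^2.$$
By Lemma 4, $c_0=\|D\|^2+2\langle D,H\rangle\ge-2\beta\sigma^2$, where $\beta=10^{-6}\alpha$. Thus $|c-c_0|\le2\beta\sigma^2$. Applying Lemma 4 to $G_0$ as well,
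$$\big|\,\|M'+\Delta-X\|^2+c-\|N\|^2\big|\le2\beta\sigma\cdot302\eta+2\beta\sigma^2\le0.4\,\alpha\eta^2.$$
The ratio in Definition 2 therefore lies in $[1-0.4\alpha,\,1+0.4\alpha]\subseteq[e^{-\alpha},e^\alpha]$. ∎

**Choice of $C_0$.** Both values of $\gamma$ that occur are at least $1/\mathrm{poly}$ and do not depend on $C_0$. In Fit we have $\sigma\le2W$, and an iteration increases $\|L\|$ by at most $2\sigma/\gamma+\xi$. In Compress, (3) with $X=\Delta=0$ gives $\sigma\le900W$.

So $X$, $L$, $H_L$, $\sum_jL_j$ and the sums of these used above have norm at most $W\cdot\mathrm{poly}=2^{O(\Lambda)}$, with a constant independent of $C_0$. Choose $C_0$ so that this bound is at most $\Gamma/2$ and $\xi\le\gamma\delta/(8h)$. This justifies every hypothesis involving $\Gamma$ or $\xi$.

**Proof of Theorem 2.** *The invariant.* We show by downward induction on $i$ that $\mathcal S(i,\tau)$ is a $(t_i,(d-i)\alpha)$-summary of $A^\tau$. This is clear if $i=d$ or $\tau\le0$.

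Otherwise, let $(M,c)$ be the $(2t_i,\theta)$-summary of $A^{\tau'}$ used in Algorithm 5, where $\theta=(d-i-1)\alpha$. The difference $\Delta_0=A^\tau-A^{\tau'}$ has at most $t_i$ nonzeros. Hence $(M+\Delta_0,c)$ is a $(t_i,\theta)$-summary of $A^\tau$. The zero test pair gives
$$\|M+\Delta_0\|^2\le e^{1/2}(W^2+\delta^2)\le4W^2,$$
so Theorem 1 applies. Adding $c\ge0$ to the numerator and denominator of its guarantee keeps the ratio in $[e^{-\alpha},e^\alpha]$. Multiplying the two ratios completes the induction.

*Accuracy.* Let $(M,c)=\mathcal S(0,\tau)$, $A=A^\tau$ and $\theta=\varepsilon/2$. Define
$$f_A(X)=\|A-X\|^2+\delta^2,\qquad f_M(X)=\|M-X\|^2+c+\delta^2.$$
These agree within a factor $e^\theta$ on matrices of rank at most $k+1$ and norm at most $3W$. As above, $\|M\|\le2W$. Therefore
$$e^{-\theta}\nu^2\le e^{-\theta}f_A([M]_k)\le f_M([M]_k)\le f_M([A]_k)\le e^\theta\nu^2.$$
Since $e^\theta\le1+\varepsilon$, this proves assertion 1. It also proves assertion 3, with $\widehat\nu^2=f_M([M]_k)$.

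For unit vectors $u,v$, put $X_\pm=[A]_k\pm\nu uv^\top$. These have rank at most $k+1$ and norm at most $3W$. The function $f_M-f_A$ equals $2\langle A-M,X\rangle$ plus a constant. Comparing its values at $X_+$ and $X_-$ gives
$$4\nu\,u^\top(A-M)v\le(e^\theta-1)\big(f_A(X_+)+f_A(X_-)\big)=4(e^\theta-1)\nu^2.$$
Thus $\|A-M\|_2\le\varepsilon\nu$, and Weyl's inequality gives the rest of assertion 2.

*Time.* For $i<d$, the input to Compress has width at most $\bar r$ and $t_i\cdot\mathrm{poly}$ sparse entries. For $i=d-1$ this uses $mn\le2^d$. So $\mathcal S(i,\tau)$ costs $2^i\cdot\mathrm{poly}$. At level $d$, merging the last $2^d$ updates into the previous list costs $2^d\cdot\mathrm{poly}$.

The summary $\mathcal S(i+1,\tau')$ is complete after update $\tau'+2^{i+1}-1<\tau$, so it is ready when needed. Each level thus uses $\mathrm{poly}$ time per update. The matrix in $\mathcal S(0,\tau)$ has $\mathrm{poly}$ sparse entries, which can be absorbed into its factors. Appendix B then gives its SVD, and any row of its singular vectors, in $\mathrm{poly}$ time.

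Finally, $\mathcal S(i,\tau)$ and everything derived from it are no longer used after update $\tau+3\cdot2^i$. Each level can therefore cycle through a constant number of memory blocks, and no cost depends on the length of the sequence. ∎

## B Time Complexity Analysis

We show that Compress takes time $t\cdot\mathrm{poly}$, even if $t$ is far smaller than $m$ and $n$.

**Gram trees.** A matrix $U$ with $\mathrm{poly}$ columns is stored in a balanced binary tree over its row indices. Each node represents a matrix on its interval of rows and stores the Gram matrix of that matrix. A leaf stores its row. An internal node stores, for each child, a pointer and a small *multiplier*. Its matrix is obtained by multiplying each child's matrix on the right by its multiplier and stacking the results. A null pointer represents zero. Nodes are never modified, so trees can share them.

Accumulating multipliers along paths from the root gives three operations.

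1. Read a row in $\mathrm{poly}$ time.
2. If $B$ has $z$ nonzero rows, build a tree for $B+UC$ in $(z+1)\cdot\mathrm{poly}$ time. Create new nodes on the paths to these rows, attach the other subtrees with updated multipliers, and compute the new Gram matrices from the leaves upward.
3. Given $Q\succeq0$ with $\sum_iu_i^\top Qu_i\le r$, list the rows with $u_i^\top Qu_i>1/(2a)$ in $ar\cdot\mathrm{poly}$ time. The Gram matrices give the total over each subtree. Descend only where this total exceeds the threshold, which happens at most $2ar$ times per depth.

**Local matrices.** Let the input be $UV^\top+S$. Call a factor *local* if it has $\mathrm{poly}$ columns and is given as $B+UC$ (on the right, $B+VC$), where $B$ has $t\cdot\mathrm{poly}$ nonzero rows. This is the representation of Deng et al. (2024), without orthonormality. Every matrix in the call is kept as $FG^\top+Z$, with $F,G$ local and $\operatorname{nnz}(Z)\le t\cdot\mathrm{poly}$. The following operations take $t\cdot\mathrm{poly}$ time.

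- *Linear combinations.* Concatenate the factors and add the sparse parts.
- *Inner products and norms.* Use the Gram matrices of concatenated factors, and read the entries on the sparse supports.
- *Restriction to a rectangle.* Every row or column set that occurs has size $t\cdot\mathrm{poly}$ or has a complement of that size. Copy or subtract the corresponding rows of the factor.
- *SVD of $FG^\top$.* The two Gram matrices determine small matrices $C_1,C_2$ such that $FC_1$ and $GC_2$ are the singular vectors.
- *Lemma 1, for $a,b\le t\cdot\mathrm{poly}$.* The score of row $i$ is $f_i^\top Qf_i$, where $Q=G^\top G(F^\top FG^\top G+\rho^2I)^{-1}$. Each of the $\mathrm{poly}$ rounds is one listing operation.
- *Lemma 3, for $w\le t\cdot\mathrm{poly}$.* Apply Lemma 1 at most $h$ times, and read the entries on $\Omega$.

It remains to find $T_1$ and $T_2$ in Algorithm 1. Apply Lemma 3 to $D$, taking $w$ to be the larger of $(48/\gamma)^2s^*$ and four times the size of the sparse part of $D$. Since $\|D\|\le\sigma$ and $\xi\le\gamma\sigma/8$, we obtain $D=Y'+Z'$ with
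$$\|Z'\|\le4\sigma,\qquad\|Y'\|_{(s^*)}\le3\sigma\sqrt{s^*/w}+\xi/2\le\gamma\sigma/8.$$

**The sparse direction.** Let $T_2$ be the normalized restriction of $Z'$ to its $s^*$ entries of largest magnitude, or zero if $Z'=0$. Then
$$\langle D,T_2\rangle\ge\|Z'\|_{(s^*)}-\gamma\sigma/8\ge\|D\|_{(s^*)}-\gamma\sigma/4.$$

**The rank-one direction.** We merge truncated SVDs hierarchically, as in Iwen and Ong (2016). Put $\ell=(32h/\gamma)^2$, and place the nonzero rows of $Z'$ at the leaves of a balanced binary tree. At an internal node, add the two children's matrices and truncate to rank $\ell$.

Let $Z'_v$ be the part of $Z'$ in the rows below node $v$. By induction, the matrix at $v$ uses only the nonzero rows and columns of $Z'_v$, and its norm before truncation is at most $\|Z'_v\|$. In factored form, the node therefore costs $\operatorname{nnz}(Z'_v)\cdot\mathrm{poly}$. Its truncation error has spectral norm at most $\|Z'_v\|/\sqrt\ell$.

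Errors at one depth have disjoint row supports, so their sum has spectral norm at most $\|Z'\|/\sqrt\ell$. The matrix $\widetilde Z$ at the root thus satisfies
$$\|Z'-\widetilde Z\|_2\le4h\sigma/\sqrt\ell=\gamma\sigma/8.$$
Let $T_1=uv^\top$ for a top singular pair of $Y'+\widetilde Z$, which has local factors. If that matrix is zero, let $T_1=0$. In both cases $\langle D,T_1\rangle\ge\|D\|_2-\gamma\sigma/4$.

**Total.** Compress makes $O(h\Lambda)$ calls to Augment and Prune, each consisting of $\mathrm{poly}$ of the operations above. The widths and sparse sizes of the iterates are bounded by Lemmas 4 and 6. These bounds determine every value of $a$, $b$ and $w$. Each operation therefore adds $t\cdot\mathrm{poly}$ indices to the row supports of the matrices $B$, however many were present before. Hence all factors remain local, and the total time is $t\cdot\mathrm{poly}$. Building the trees of the two output factors completes the proof of Theorem 1. ∎

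## C Proof of Theorem 3

**Finite precision.** Take $W$ and $\delta$ to be powers of two, so that $\rho$, $\sigma$ and $\gamma$ are also powers of two. All tests compare rational expressions in the stored numbers and are performed exactly. Norms are compared through their squares.

Irrational numbers arise only in normalizing $T_2$ and in truncated SVDs. We use the fact that exact eigenvalues and eigenvectors of a rational matrix can be approximated to any number of bits in time polynomial in that number and the input length (Cai, 1994).

Each of these computations tolerates an error $2^{-O(\Lambda)}$. Prune allows error $\xi$. The constructions of $T_1$ and $T_2$ leave slack $\gamma\sigma/4$, which covers rounding and the slight shrinking needed to keep their norms at most one.

Round $T_2$ and the explicit factors in the merging tree to $O(\Lambda)$ fractional bits. For a truncated SVD with factors $FC_1$ and $GC_2$, take $C_1,C_2$ of minimum norm and round these in the same way. This preserves supports and rank bounds. It is accurate enough because every factor consists of $\mathrm{poly}$ restricted and scaled approximate singular vectors, and so has norm $2^{O(\Lambda)}$.

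A summary descends from an exact list through at most $d$ calls of Compress. Each factor is thus obtained from explicit $O(\Lambda)$-bit matrices by $\mathrm{poly}$ concatenations, restrictions and multiplications by matrices with $O(\Lambda)$ fractional bits. Its entries therefore have $\mathrm{poly}$ bits.

Consequently the nonzero eigenvalues of its Gram matrix are at least $2^{-\mathrm{poly}}$, which gives $\|C_1\|,\|C_2\|\le2^{\mathrm{poly}}$. The matrices $B$, $C$ and the tree multipliers arise from the same sequence of operations, so they too have $\mathrm{poly}$-bit entries. Sparse entries are sums of input values, entries of products of two factors, and rounded numbers rescaled at most $\mathrm{poly}$ times. Hence all summaries can be maintained in $\mathrm{poly}$ bit operations per update, with their guarantees unchanged.

**Removing the additive term.** If an integer matrix $A$ has rank at least $j$, the squares of its $j\times j$ minors sum to at least one. By the Cauchy–Binet formula, this sum is at most $n^jW^{2(j-1)}\sigma_j(A)^2$. So every nonzero $\sigma_j(A)$ with $j\le k+1$ is at least $\lambda=(nW)^{-(k+1)}$.

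Run Theorem 2 with accuracy $\varepsilon/4$, taking $\delta$ to be the largest power of two at most $\varepsilon\lambda(4mn)^{-k}/16$. Then $\Lambda=O(k\log(mnW/\varepsilon))$. Also keep the entries of $A$ in a search tree.

If $\operatorname{rank}A>k$, then $\widehat\nu\ge3\lambda/4$. Otherwise $\widehat\nu\le2\delta\le\lambda/8$. The algorithm can therefore tell which case holds.

In the first case, round the factors of $[M]_k$ so that their product changes by at most $\delta$. Since $\operatorname{tail}_k(A)\ge\lambda$, the error is at most
$$(1+\varepsilon/4)(\operatorname{tail}_k(A)+\delta)+\delta\le(1+\varepsilon)\operatorname{tail}_k(A).$$

In the second case, $\|A-M\|_2\le\delta$. So $q=\operatorname{rank}A$ is the number of singular values of $M$ above $\lambda/2$. The case $q=0$ is trivial. Otherwise, round the factors of $[M]_q$ to get a rational matrix $\widetilde M$ of rank $q$ with
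$$\|A-\widetilde M\|_2\le3\delta,\qquad\sigma_q(\widetilde M)\ge\lambda/2.$$

Let $\widetilde U$ be an orthonormal basis of the column space of $\widetilde M$. We choose a set $I$ of $q$ rows of $\widetilde U$, one at a time. At each stage, the squared distances of all rows from the span of those already chosen sum to at least one. These distances are a rational quadratic form in the rows of the stored factor. Descending its Gram tree toward the larger total finds a row whose squared distance is at least $1/(2m)$.

Thus $|\det\widetilde U[I,:]|\ge(2m)^{-q/2}$. All singular values of this submatrix are at most one, so the smallest is at least $(2m)^{-q/2}$. Choose $J$ in the same way from the row space. Then
$$\sigma_{\min}(\widetilde M[I,J])\ge(4mn)^{-k/2}\lambda/2>3\delta.$$
Hence $A[I,J]$ is nonsingular. The identity $A=A[:,J]\,A[I,J]^{-1}A[I,:]$ gives exact rational factors, whose rows can be computed from the stored entries. ∎
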